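\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}

\begin{document}
\title{Input-to-state stability and complaint-driven control of dynamic coalitional games with an unknown average game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner pays $n$ players over time, at bounded rates, while the values of their coalitions fluctuate. Bauso, Reddy and Ba\c{s}ar steer the average allocation to a chosen point in the core of the average game. Their planner knows that game and observes all $2^n-1$ excesses, and the fluctuations are assumed independent of the state. We remove all three requirements. Our planner only hears, at each sampling instant, the name of one arbitrary underpaid coalition, if there is one. We obtain three results. First, one deterministic rule drives the average allocation to the core point lexicographically nearest to a given reference, along every path whose averages converge, provided that this point has a known margin inside the budget set. At all times, the cumulative violation of the core constraints is at most a polynomial in $n$ times the size of the cumulative fluctuations plus a sampling term. The rule does not know this size, and no factor growing with time is lost. Second, if a bound on the cumulative fluctuations is known, one anonymous bit per unit of time gives a polynomial guarantee in terms of that bound. Third, we prove lower bounds. The dependence on the fluctuations has the optimal order, a factor $n$ is necessary, and anonymous complaints alone cannot ensure convergence.
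\end{abstract}

\section{Introduction}
A game with transferable utilities (TU) assigns a value to each coalition of players. Its core consists of the divisions of the total value that pay every coalition at least what it is worth. When values change over time and payments cannot wait, the natural aim is to meet the core constraints on average.

Bauso, Reddy and Ba\c{s}ar \cite{BRB} cast this aim as a control problem whose state is built from the excesses, that is, cumulative payments minus cumulative values. Their main result \cite[Theorem IV.1]{BRB} is that a saturated feedback of the full state makes the average allocation converge to a preselected point in the core of the long run average game. With the signs of all components of the state, they obtain convergence to the core. Both rules are built around a core point known in advance. Both proofs assume that the fluctuations are independent of the state, and neither gives a rate. The case of an unknown average game is raised in their conclusions.

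This paper treats that case, under weaker feedback and with no probabilistic hypothesis. The planner never sees a value or an excess. He hears a complaint from one underpaid coalition, which need not be the most underpaid, and nobody tells him when he overpays.

Work on dynamic TU games has relied on richer information. Bauso and Timmer \cite{BT} take the average game as known. In Nedi\'c and Bauso \cite{NB}, players know the running average values of their coalitions, and their proposals converge to a random core point under an interiority condition. Raja and Grammatico \cite{RG} track a moving core up to an error, assuming that every instantaneous core is nonempty. Smyrnakis, Bauso and Tembine \cite{SBT} obtain second-moment bounds from noisy observations. Tran et al.\ \cite{Tran} learn an expected core point of a strictly convex game by sampling coalition rewards. Rules based on approachability \cite{Bl,Le} or attainability \cite{BLSV} use the cumulative payoff vector.

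The closest feedback model is that of Bei, Chen and Zhang \cite{BCZ}, who find a core point of a fixed game from the names of violated constraints. Their trial points are arbitrary and the answers are exact. Also close are low-regret cutting-plane algorithms \cite{Go}, for which horizon-free bounds polynomial in the dimension are now known \cite{Cai,Gu}. There, a half-space is returned at the point just played. Here, the only point ever tested is the running average of all past payments. It moves at speed $O(1/t)$, and it is tested against a moving game whose core may be empty at all times.

Our contribution consists of three results. The first is an input-to-state stability estimate, in the spirit of \cite{So}, from cumulative fluctuations to cumulative violations, with a gain polynomial in $n$ and uniform in time. It yields convergence to a specified core point. The second replaces names by a single bit. The third shows which features of these statements cannot be improved.

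Several ingredients are classical. We use the center-of-gravity method \cite{Lev,New} with Gr\"unbaum's inequality \cite{Gr,LV}, near-optimality of the mean of a tilted density as in \cite{KV}, and a polyhedral error bound of Hoffman's type \cite{Ho}. The idea that only a few ranges of scales matter in a linear program is familiar from \cite{VY}. What we add is a feedback law under which each cut costs only a fixed multiple of the unknown fluctuation size, and a count of cuts that does not grow with time.

Section \ref{sec:model} sets up the problem and Section \ref{sec:rule} constructs the rule. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:ex} works out an example and Section \ref{sec:concl} concludes.

\noindent{\bf Notation}. Vector inequalities are componentwise, $\|\cdot\|$ is the maximum norm, and $\xi^+=\max\{\xi,0\}$. We write $\one_S$ for the indicator vector of $S$, $\one$ for the all-ones vector, and $\av{a}{S}=|S|^{-1}\sum_{i\in S}a_i$. The core of a game $g$ is $C(g)$. For a function of time, $\tilde f(t)=\int_0^tf$ and $\bar f(t)=\tilde f(t)/t$. The letter $\kappa$ denotes an absolute constant that may change from line to line.

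\section{Model and problem formulation}\label{sec:model}
Let $N=\{1,\dots,n\}$ with $n\ge2$. Coalitions are the $m=2^n-1$ nonempty subsets of $N$. Their values form a locally integrable path $v:\mathbb R_+\to\mathbb R^m$. Our guarantees hold path by path, so $v$ may be random or may react to the planner. The planner chooses $a(t)$ in the box $\A=\{a:a_{min}\le a\le a_{max}\}$, and the excess of $S$ is
\[
\epsilon_S(t)=\sum_{i\in S}\tilde a_i(t)-\tilde v_S(t).
\]
We measure the cumulative violation of the core constraints, per player, by
\[
E(t)=\max\Big\{\frac{\epsilon_N(t)}{n},\ \max_S\frac{-\epsilon_S(t)}{|S|}\Big\}\ge0 .
\]
Thus $E(t)=0$ exactly when $\bar a(t)\in C(\bar v(t))$.

Fix a nominal game $v_{nom}$ and define the cumulative fluctuations
\[
w_S(t)=\frac{\tilde v_S(t)-t\,v_{nom,S}}{|S|}.
\]
The case of interest is $\bar v(t)\to v_{nom}$, that is, $w(t)=o(t)$. It holds almost surely in the model of \cite{BRB}.

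\begin{assumption}\label{as1}\textbf{(nonempty core)} $C(v_{nom})\neq\emptyset$.
\end{assumption}

The planner picks any reference $a_{nom}\in\mathbb R^n$. The \emph{target} $a^*$ is the point of $C(v_{nom})$ that minimizes
\[
(|a_1-a_{nom,1}|,\dots,|a_n-a_{nom,n}|)
\]
lexicographically. It is unique, because each successive minimization over a compact convex set fixes one coordinate. If $a_{nom}\in C(v_{nom})$, as in \cite{BRB}, then $a^*=a_{nom}$.

\begin{assumption}\label{as2}\textbf{(budget margin)} For some $\delta>0$,
\[
a^*\in\A_\delta:=\{a:a_{min}+\delta\one\le a\le a_{max}-\delta\one\}.
\]
\end{assumption}

This is not listed in \cite{BRB}, but the Lyapunov inequality used there is strict at every nonzero state only if the nominal control is interior to the control set. We put
\[
D=\|a_{max}-a_{min}\|,\qquad \theta=\frac{\delta}{2D}\le\frac14 .
\]

Observations are made at sampling instants $1=t_0<t_1<\cdots$, which tend to infinity and include all powers $2^j$, $j\geq 0$. The positive integers are an example. \emph{Epoch} $j$ is the interval $I_j=[2^j,2^{j+1}]$, and $h_j$ is the length of its longest sampling interval.

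\begin{assumption}\label{as3}\textbf{(complaints)} The planner knows $\A$, $\delta$ and $a_{nom}$. At a sampling instant $t$ there is \emph{silence} if $\epsilon(t)\ge0$. Otherwise one coalition $S$ with $\epsilon_S(t)<0$, chosen arbitrarily, is \emph{reported} to him. He observes nothing else.
\end{assumption}

A report can be read off the sign vector of $\epsilon(t)$, so this feedback is weaker than both information structures of \cite{BRB}.

\begin{problem}
Find a causal rule with values in $\A$ such that $\bar a(t)\to a^*$ whenever $\bar v(t)\to v_{nom}$, and such that $E(t)$ is bounded by a fixed multiple of the size of the disturbances.
\end{problem}

The size of the disturbances is measured with fading memory:
\begin{equation}\label{W}
W_{-1}=D,\qquad W_j=\max\{(1-\theta/8)W_{j-1},\ \eta_j+Dh_j\},
\end{equation}
where $\eta_j=\max_{t\in I_j}\|w(t)\|$. With sampling at the integers, $W_j\le D+\max_{t\le2^{j+1}}\|w(t)\|$.

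\subsection{Motivations}\label{sec:mot}
The independence hypothesis of \cite{BRB} is more restrictive than it looks. The closed loop there is
\[
\dot z=\mathrm{sat}(-z)-B^\dagger\Delta v,
\]
where $\Delta v=v-v_{nom}$ and the matrix $B^\dagger$ is injective. The vector $\Delta v(t)$ is bounded, has mean zero and is independent of $z(t)$.

Let the process be jointly measurable, let $z(0)$ be deterministic, and let $\zeta$ be the difference between $z$ and the solution with $\Delta v=0$. Monotonicity of the saturation and independence give
\[
\tfrac12\mathbb E[\zeta(t)^T\zeta(t)]\le-\int_0^t\mathbb E[\zeta(s)^TB^\dagger\Delta v(s)]\,ds=0 .
\]
Hence $\zeta\equiv0$, and almost surely $v(t)=v_{nom}$ for almost every $t$. To cover values that do fluctuate, one therefore needs an estimate in which the fluctuations appear.

\section{Cutting-plane based dynamics}\label{sec:rule}
The idea is to regard $a^*$ as the solution of a convex program whose constraints are revealed by complaints. Let
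\[
\beta=\frac1{8n\cdot n!},\qquad H=\beta^{-(n+1)},\qquad
\varphi(a)=\frac12\av{a}{N}+\sum_{i=1}^n\beta^i|a_i-a_{nom,i}| .
\]
The function $\varphi$ is convex and $1$-Lipschitz, and $\ln H\le\kappa n^2\ln n$.

\begin{lemma}\label{sharp}
Let $P$ be a polyhedron defined by inequalities of the form $\pm\av{a}{S}\ge\text{const}$. Suppose that $a^\circ$ minimizes $(\sum_ia_i,|a_1-a_{nom,1}|,\dots,|a_n-a_{nom,n}|)$ lexicographically over $P$. Then, for all $a\in P$,
\[
\varphi(a)-\varphi(a^\circ)\ge\max\Big\{\frac{\|a-a^\circ\|}{H},\ \frac{\av{a-a^\circ}{N}}4\Big\}.
\]
\end{lemma}
\begin{pf}
Intersect the cone of feasible directions at $a^\circ$ with a closed orthant containing $a-a^\circ$. This pointed cone is generated by its extreme rays. Each ray solves $n-1$ independent homogeneous equations with $0/1$ coefficients. By Cramer's rule it has an integer generator $g$ with $\|g\|\le n!$.

On the orthant, the one-sided derivatives $\ell_0(g),\dots,\ell_n(g)$ of the $n+1$ criteria at $a^\circ$ are linear in $g$, with $\ell_0(g)=\sum_ig_i$ and $|\ell_i(g)|=|g_i|$. The derivative $\varphi'(g)=\ell_0(g)/(2n)+\sum_{i\ge1}\beta^i\ell_i(g)$ is therefore linear too.

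For a generator, $\ell(g)$ is a nonzero integer vector, and its first nonzero entry is positive by optimality. Note that $n!\sum_{i\ge1}\beta^i\le1/(4n)$. If that entry is $\ell_0$, then $\varphi'(g)\ge\ell_0(g)/(4n)$. If it is $\ell_i$ with $i\ge1$, then $\varphi'(g)\ge\beta^i/2$. In both cases $\varphi'(g)\ge\av{g}{N}/4$ and $\varphi'(g)\ge\beta^n/2\ge\|g\|/H$. The bounds $\av{g}{N}/4$ and $\|g\|/H$ pass to nonnegative combinations of generators. Convexity gives $\varphi(a)-\varphi(a^\circ)\ge\varphi'(a-a^\circ)$.
\end{pf}

By Assumption \ref{as1}, the lemma applies with $a^\circ=a^*$ to
\[
P_{nom}=\{a:\av{a}{S}\ge\nu_S\text{ for all }S\},\qquad \nu_S:=v_{nom,S}/|S| .
\]

We now define the rule. Put $p=\lceil8n/\theta\rceil$. On $[0,1]$ the planner allocates $a_{max}$. In the epoch starting at $T=2^j$, let $U(t)$ be the time in $[T,t]$ spent in sampling intervals that begin with a report.

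\medskip
\noindent\textbf{Algorithm (one epoch).} At time $T$, set $\psi(a)=\varphi(\bar a(T))-\varphi(a)$ and $Q=\A_{\delta/2}$. Declare the search open and perform an update.

An \emph{update} at time $t$ computes
\[
Z=\int_Q(\psi^+)^p\,da,\qquad \Lambda=\max_Q\psi .
\]
If $Z>0$ and $T\Lambda>\delta U(t)$, it produces the \emph{candidate} $c=Z^{-1}\int_Qa\,(\psi^+)^p\,da$. Otherwise it closes the search for the rest of the epoch.

From each sampling instant $t\in[T,2T)$ to the next, the planner acts as follows.
\begin{enumerate}
\item On silence, with the search open, he allocates $c+\theta(c-\bar a(t))$.
\item On silence, with the search closed, he allocates $\bar a(T)$.
\item On a report $S$, he allocates $a_{max}$. If the search is open and $\av{c}{S}\le\av{\bar a(t)}{S}$, he also makes the \emph{cut}
\[
Q\leftarrow Q\cap\{a:\av{a}{S}\ge\av{\bar a(t)}{S}\}
\]
and performs an update at time $t$.
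\end{enumerate}
\medskip

All allocations lie in $\A$, since $c\in\A_{\delta/2}$ and $\theta D=\delta/2$. The weight $(\psi^+)^p$ makes the candidate nearly as cheap as past complaints allow, which compensates for the lack of any signal of overpayment. The term $\theta(c-\bar a(t))$ recovers earlier overpayments.

\section{Main results}\label{sec:main}
We treat named complaints, then anonymous complaints, and then the limits of performance. Assumptions \ref{as1} and \ref{as2} are in force throughout.

\subsection{Named complaints case}
Put $L_j=\ln(2+2^jD/W_j)$.

\begin{theorem}\label{thm1}
Under Assumption \ref{as3}, the rule of Section \ref{sec:rule} satisfies, for every path $v$, every choice of reports, every $j\ge0$ and every $t\in I_j$,
\begin{align}
E(t)&\le\kappa\,\theta^{-4}\,n\min\{L_j,\ n^3\ln n\}\,W_j,\label{main1}\\
\|\tilde a(t)-ta^*\|&\le\theta^{-4}n^{\kappa n^2}\,W_j,\label{main2}
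\end{align}
and $\epsilon_S(t)\ge-3|S|W_j$ for all $S$. If in addition
\begin{equation}\label{cover}
v_S(t)\le\sum_{i\in S}a_{max,i}\qquad\text{for all $S$ and $t$},
\end{equation}
then $\epsilon_S(t)\ge-|S|Dh$ for all $S$ and $t$. Here $h$ is the length of the latest sampling interval that began with silence at or before $t$, and $h=0$ if there is none.
\end{theorem}

The constants do not depend on $v_{nom}$ or $a_{nom}$, and the core may be a single point. For a constant game sampled at the integers, $E(t)$ stays below $\kappa\theta^{-4}Dn^4\ln n$ forever, although hearing once from each coalition would take exponential time.

\begin{corollary}\label{cor}
Suppose that $\bar v(t)\to v_{nom}$ and that $(h_j)$ is bounded. Let $\alpha_S=\sum_{i\in S}a_i^*-v_{nom,S}\ge0$.
\begin{itemize}
\item[i)] $\bar a(t)\to a^*$ and $\epsilon(t)/t\to\alpha$.
\item[ii)] If $h_j\to0$ and \eqref{cover} holds, the distance from $\epsilon(t)$ to the cone $\mathbb R^m_+$ tends to zero.
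\item[iii)] If $h_j\to0$ and $w(t)\to0$, then $\tilde a(t)-ta^*\to0$ and $\epsilon(t)-\alpha t\to0$.
\item[iv)] If $v$ takes bounded i.i.d.\ values with mean $v_{nom}$ on successive unit intervals, then almost surely $E(t)$ and $\|\tilde a(t)-ta^*\|$ are $O(\sqrt{t\ln\ln t})$.
\end{itemize}
\end{corollary}
\begin{pf}
By \eqref{W}, $W_j=o(2^j)$, and in case iii) $W_j\to0$. So \eqref{main2} gives i) and iii). Since $\bar a(t)\to a^*\ne a_{max}$, silence occurs infinitely often, and ii) follows from the last part of the theorem. For iv), apply the law of the iterated logarithm to each $w_S$.
\end{pf}

\begin{remark}
Take $a_{nom}\in C(v_{nom})$ and keep the surplus variables of \cite{BRB} at their nominal values. Part i) is then the convergence of the average control in \cite[Theorem IV.1]{BRB}. With zero initial state, part iii) gives the other conclusion of that theorem, $z(t)\to0$. By Section \ref{sec:mot}, its hypotheses imply $w\equiv0$, so part iii) applies.
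\end{remark}

\subsection{Anonymous complaints case}
Suppose now that the planner only learns whether $\epsilon(t)\ge0$.

\begin{theorem}\label{thm2}
Let $k_j\ge D$ be a nondecreasing sequence known to the planner. There is a deterministic rule, reading this one bit at integer times, with the following property. If $D+\max_{I_j}\|w\|\le k_j$ for all large $j$, then for all large $j$ and all $t\in I_j$,
\[
E(t)\le\kappa\,\theta^{-6}n^8(\ln n)\,k_j,\qquad \|\tilde a(t)-ta^*\|\le\theta^{-6}n^{\kappa n^2}k_j .
\]
In particular, $\bar a(t)\to a^*$ if $k_j=o(2^j)$.
\end{theorem}

For instance, $k_j=D(j+1)2^{j/2}$ works almost surely for all the processes in Corollary \ref{cor}~iv).

\subsection{Limits of performance}
\begin{theorem}\label{thm3}
Let $\A=[-2,2]^n$ and $\delta=1$, and consider deterministic causal rules.
\begin{itemize}
\item[i)] Let $v_{nom}=0$. Give each singleton the value $\sigma(t)$ and all other coalitions the value $0$, so that $\|w(t)\|=|\tilde\sigma(t)|$. Every allocation path has $E(t)\ge\tilde\sigma(t)/2$.
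\item[ii)] For every rule using named complaints at integer times, there are a constant game and valid reports with $W_j=4$ for all $j$ and $E(t)\ge t/4$ at $t=\lfloor n/2\rfloor$.
\item[iii)] Let $n=3q+2$ with $q\ge1$. For every rule that observes the whole past of $v$ but is not told $v_{nom}$, there is a path with $\sup_t\|w(t)\|\le1$ and $\sup_t\|\tilde a(t)-ta^*\|\ge2^{q-1}$.
\item[iv)] Let $n=2$. For every rule using only anonymous complaints, there is a path in $[-5,5]^3$ with $\bar v(t)\to v_{nom}$ along which $\bar a(t)$ does not converge to $C(v_{nom})$.
\end{itemize}
All these examples satisfy Assumptions \ref{as1} and \ref{as2}.
\end{theorem}

Take $\sigma$ to be independent fair signs on unit intervals. Part i) then gives $\limsup E(t)/\sqrt{2t\ln\ln t}\ge1/2$ almost surely. So the order of $E(t)$ in Corollary \ref{cor}~iv) cannot be improved, even by a planner who knows the entire path.

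Part ii) shows that the gain in \eqref{main1} must be at least linear in $n$. At the time considered there, \eqref{main1} is tight up to a factor $O(\ln n)$. Part iii) shows that no polynomial gain is possible in \eqref{main2}. Part iv) shows that the names in Theorem \ref{thm1} and the known sequence in Theorem \ref{thm2} cannot both be dropped.

\section{Derivation of the main results}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm1}}
Define the nominal excesses per player, the largest nominal deficit, and a Lyapunov function:
\[
e_S(t)=\av{\tilde a(t)}{S}-t\nu_S,\qquad d(t)=\max_S(-e_S(t))^+,\qquad V(t)=t\,[\varphi(\bar a(t))-\varphi(a^*)] .
\]
Note that $V(t)\le Dt$. Since $\epsilon_S/|S|=e_S-w_S$, at each sampling instant $t\in[2^j,2^{j+1})$ we have
\begin{equation}\label{acc}
\text{report }S\ \Rightarrow\ e_S(t)\le\eta_j,\qquad\qquad \text{silence}\ \Rightarrow\ d(t)\le\eta_j .
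\end{equation}
For later use we prove a statement that relies on the reports only through \eqref{acc}.

\begin{proposition}\label{prop}
Suppose that the rule receives reports satisfying \eqref{acc} for some numbers $\eta_j\ge0$, and define $W_j$ from these numbers by \eqref{W}. Then, for $t\in I_j$, we have $d(t)\le2W_j$ and
\[
\max\{e_N(t),\ \|\tilde a(t)-ta^*\|/H\}\le\kappa\,\theta^{-4}n\min\{L_j,n^3\ln n\}\,W_j .
\]
\end{proposition}

In the following lemmas we fix an epoch and write $T=2^j$, $K=2W_j$ and $V_0=V(T)^+$. Observe that $W_{j-1}\le K$.

\begin{lemma}\label{deficit}
For $t\in I_j$ we have $d(t)\le K$ and
\begin{equation}\label{conv}
e_N(t)\le4V(t)+3K,\qquad \|\tilde a(t)-ta^*\|\le H\,(V(t)+2K).
\end{equation}
\end{lemma}
\begin{pf}
We have $\dot e_S\ge\av{a-a^*}{S}$. This is always at least $-D$, and it is at least $\delta$ while $a_{max}$ is allocated. In particular $d(t)\le Dt$.

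Suppose that some sampling instant in $[T,t)$ is silent. Starting from the last one, we get $d(t)\le\eta_j+Dh_j\le W_j$. Otherwise $d(t)\le(d(T)-\delta(t-T))^+$. At $t=2T$ this is at most $(1-2\theta)d(T)$, because $\delta T=2\theta DT\ge2\theta d(T)$. Induction on $j$ gives $d(2T)\le W_j$, and $d\le\max\{W_{j-1},W_j\}\le K$ on $I_j$.

Consequently $\bar a(t)+(K/t)\one\in P_{nom}$. At this point $\varphi$ exceeds $\varphi(a^*)$ by at most $(V(t)+K)/t$, and Lemma \ref{sharp} gives \eqref{conv}.
\end{pf}

A \emph{phase} is the time from one update to the next, or to the end of the epoch. The next lemma bounds the cost of a phase, although the rule does not know $K$.

\begin{lemma}\label{phase}
During any phase, $U$ increases by at most $9K/\delta$.
\end{lemma}
\begin{pf}
A single sampling interval contributes at most $h_j\le K/\delta$. So we may assume that a report occurs strictly inside the phase. Let $t$ be the last such instant and $S$ the coalition reported. Let $u$ be the increase of $U$ from the start of the phase to $t$.

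If the search is open, no cut was made at $t$, and Lemma \ref{deficit} gives
\[
\av{c}{S}>\av{\bar a(t)}{S}\ge\nu_S-K/T .
\]
On every silent interval $[s,s+h]$ of the phase we then have
\begin{align*}
e_S(s+h)&=(1-\theta h/s)\,e_S(s)+(1+\theta)h\,(\av{c}{S}-\nu_S)\\
&\ge(1-\theta h/s)\,e_S(s)-2Kh/T .
\end{align*}
If the search is closed, $\av{\bar a(T)}{S}\ge\nu_S-K/T$ gives the same inequality with multiplier $1$. On an interval that begins with any report, $e_S$ increases by at least $\delta h$.

The multipliers lie in $(0,1]$, and their product is at least $1-\theta\sum h/s\ge1/2$. At the start of the phase $e_S\ge-K$. Iterating up to $t$ and using \eqref{acc}, we find
\[
K\ge e_S(t)\ge-K-2K+\delta u/2 .
\]
Thus $u\le8K/\delta$. The interval starting at $t$ adds at most $K/\delta$.
\end{pf}

Call the epoch \emph{regular} if $K\le\delta T/4$. We use Gr\"unbaum's inequality in the following form \cite[Lemma 5.12]{LV}: under a log-concave probability density on $\mathbb R^n$, every closed half-space containing the mean has probability at least $1/e$.

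\begin{lemma}\label{geom}
In a regular epoch, $Q$ always contains $a^*+(K/T)\one$. If the search closes, then $V_0\le\delta U(2T)+K$. Each cut multiplies $Z$ by at most $e^{-1/3}$. Whenever a candidate $c$ is produced,
\begin{gather}
\varphi(c)-\varphi(a^*)\le(\theta V_0/8+K)/T,\label{opt}\\
(\theta\Lambda/4)^{p+n}\le Z\le\min\{D,2H\Lambda\}^{p+n}.\label{mass}
\end{gather}
\end{lemma}
\begin{pf}
By \eqref{acc}, the right-hand side of a cut is at most $\nu_S+K/T\le\av{a^*}{S}+K/T$. Hence $Q$ contains $a^*+(K/T)\one$ and the cube $a^*+[\delta/4,\delta/2]^n$. The first inclusion gives
\begin{equation}\label{Lam}
T\Lambda\ge V(T)-K .
\end{equation}
The second shows that $Q$ has nonempty interior, so $Z=0$ only if $\Lambda\le0$. Closing therefore implies $T\Lambda\le\delta U(2T)$, and the bound on $V_0$ follows.

The density $(\psi^+)^p/Z$ on $Q$ is log-concave with mean $c$. The closure of the half-space removed by a cut contains $c$. So the cut leaves at most the fraction $1-1/e\le e^{-1/3}$ of $Z$.

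Let $a^\circ$ be the maximizer of $\psi$ on $Q$. By Lemma \ref{sharp} it is unique and equals the lexicographic minimizer. Let $Y=\{a\in Q:\psi(a)>0\}$. For $\lambda\in[0,1)$, the map $a\mapsto(1-\lambda)a+\lambda a^\circ$ sends $Y$ into itself. By concavity of $\psi$,
\[
\int_Y\psi^{p+1}\ge(1-\lambda)^n\int_Y((1-\lambda)\psi+\lambda\Lambda)^{p+1},
\]
with equality at $\lambda=0$. Differentiating there gives $(n+p+1)\int_Y\psi^{p+1}\ge(p+1)\Lambda Z$. Jensen's inequality now yields $\psi(c)\ge(1-\theta/8)\Lambda$. Since $\varphi(c)-\varphi(a^*)=V(T)/T-\psi(c)$, \eqref{opt} follows from \eqref{Lam}.

Next, $\Lambda\le D$. Shrink the cube above towards $a^\circ$ by the ratio $\Lambda/(2D)$. The image is a cube in $Q$ of side $\theta\Lambda/4$, within distance $\Lambda/2$ of $a^\circ$. On it $\psi\ge\Lambda/2$, which proves the lower bound in \eqref{mass}. The upper bound holds because $Y\subseteq\A$ and, by Lemma \ref{sharp}, $Y$ lies within distance $H\Lambda$ of $a^\circ$.
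\end{pf}

In a regular epoch, let $M$ be the number of candidates produced with $\Lambda\ge K/T$. They are the first $M$ candidates, since $\Lambda$ does not increase. In other epochs put $M=0$.

\begin{lemma}\label{lyap}
For $t\in I_j$,
\begin{equation}\label{rec}
V(t)\le2V_0+\frac{20(M+1)K}{\theta},\qquad V(2T)\le\Big(1-\frac\theta4\Big)V_0+\frac{20(M+1)K}{\theta}.
\end{equation}
In a regular epoch we also have
\begin{equation}\label{crude}
V(t)\le2V_0+2K+DU(t).
\end{equation}
\end{lemma}
\begin{pf}
If the epoch is not regular, then $V(t)\le2DT\le4K/\theta$ and we are done. Suppose that it is regular, and let $[s,s+h]$ be an initial part of a sampling interval.

On silence with the search open,
\[
(s+h)\,\bar a(s+h)=(s-\theta h)\,\bar a(s)+(1+\theta)h\,c .
\]
Convexity and \eqref{opt} give
\[
V(s+h)\le(1-\theta h/s)V(s)+h(\theta V_0/4+2K)/T .
\]
On silence with the search closed, $V(s+h)\le V(s)+hV_0/T$. After a report,
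\[
V(s+h)\le V(s)+Dh\le(1-\theta h/s)V(s)+2Dh .
\]
Adding the resulting bounds on the increments of $V^+$ proves \eqref{crude}.

Write $U=U(2T)$. We claim that
\begin{equation}\label{step}
V(2T)\le(1-\theta/4)V_0+4K+2DU .
\end{equation}
If the search never closes, iterate the inequalities with multipliers $1-\theta h/s$. Since $\sum h/s\ge\ln2$, their product is at most $2^{-\theta}\le1-\theta/2$, and \eqref{step} follows. If the search closes, insert $V_0\le\delta U+K$ into \eqref{crude} and use $2\delta\le D$.

It remains to bound $U$. If exactly $M$ candidates are produced, there are at most $M+1$ phases, and Lemma \ref{phase} gives $\delta U\le9(M+1)K$. Otherwise the last candidate is produced at a time $s$ with $\delta U(s)<T\Lambda<K$. At most two phases remain, so $\delta U\le19K$. In both cases
\[
4K+2DU=4K+\delta U/\theta\le20(M+1)K/\theta,
\]
which gives \eqref{rec}.
\end{pf}

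Comparing the two sides of \eqref{mass} bounds $M$ by a quantity that grows with $T$. To remove this growth, we show that $\Lambda$ skips all but $n+2$ ranges of scales.

\begin{lemma}\label{window}
In a regular epoch, suppose that a candidate is produced at time $t$ with $\Lambda\ge K/T$. Let $\rho\ge K/T$ satisfy $\|\bar a(s)-a^*\|\le\rho$ on $[T,t]$, and put $r=a^*-a_{nom}$. Then
\begin{equation}\label{win}
\Lambda\in\Big[\frac KT,4\rho\Big]\cup\Big[\frac{\delta}{10H},D\Big]\cup\bigcup_{i:\,r_i\ne0}\Big[\frac{|r_i|}{4H},|r_i|\Big].
\end{equation}
\end{lemma}
\begin{pf}
Suppose not. Then $4\rho<\Lambda<\delta/(10H)$, and for each $i$ either $|r_i|<\Lambda$ or $|r_i|>4H\Lambda$.

Let $a^\circ$ minimize $\varphi$ on $Q$, and let $g=a^\circ-a^*$. The difference $\varphi(a^*)-\varphi(a^\circ)$ lies within $\rho$ of $\Lambda$. Lemma \ref{sharp}, applied to the point $a^*+(K/T)\one\in Q$, gives
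\[
\|g\|\le\rho+H(\Lambda+2\rho)\le2H\Lambda .
\]

Consider $a'=a^*+2g+\rho\one$. It lies in $\A_{\delta/2}$, since $\|a'-a^*\|\le5H\Lambda<\delta/2$. Every cut $\av{a}{S}\ge b$ made so far has $b=\av{\bar a(s)}{S}\ge\av{a^*}{S}-\rho$ for some $s\in[T,t]$. Therefore
\[
\av{a'}{S}=2\av{a^\circ}{S}-\av{a^*}{S}+\rho\ge b,
\]
and $a'\in Q$. On the other hand,
\[
\varphi(a^*+2g)-2\varphi(a^\circ)+\varphi(a^*)=\sum_i\beta^i\big(|r_i+2g_i|-2|r_i+g_i|+|r_i|\big).
\]
The $i$th bracket vanishes if $|r_i|>4H\Lambda\ge2|g_i|$. Otherwise it is at most $2|r_i|<2\Lambda$. The sum is thus at most $4\beta\Lambda\le\Lambda/8$. Hence
\[
\varphi(a')\le\varphi(a^\circ)-(\Lambda-\rho)+\Lambda/8+\rho<\varphi(a^\circ),
\]
a contradiction.
\end{pf}

\begin{pf}[Proof of Proposition \ref{prop}]
By Lemma \ref{deficit}, it suffices to bound $V$ by each of the two terms of the minimum. We use $V(1)\le W_{-1}$, $p+n\le10n/\theta$ and $1-\theta/4\le(1-\theta/8)^2$.

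\emph{The bound with $L_j$.} If $M\ge1$, Lemma \ref{geom} gives
\[
M\le1+3(p+n)\ln\frac{4DT}{\theta K}.
\]
So in every epoch $M+1\le\kappa n\theta^{-2}L_j$. For $X>0$, the function $W\mapsto W\ln(2+X/W)$ is concave and increasing, tends to zero at zero, and increases with $X$. Therefore $(1-\theta/8)L_{j-1}W_{j-1}\le L_jW_j$.

Let $\Gamma=\Gamma_0n\theta^{-4}$ with $\Gamma_0$ a large absolute constant. If $V_0\le\Gamma L_{j-1}W_{j-1}$, then \eqref{rec} gives
\[
V(2T)\le\big[(1-\theta/8)\Gamma+\kappa n\theta^{-3}\big]L_jW_j\le\Gamma L_jW_j .
\]
By induction this holds in every epoch. The first inequality in \eqref{rec} then gives $V\le5\Gamma L_jW_j$ on $I_j$.

\emph{The bound uniform in time.} Now let $\Gamma=\Gamma_0\theta^{-4}n^4\ln n$, with $\Gamma_0$ a large absolute constant, and let $M_0=\lfloor\theta^2\Gamma/320\rfloor$. Assume inductively that $V_0\le\Gamma W_{j-1}$. We claim that $M<M_0$.

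Suppose that $M\ge M_0$. Then the epoch is regular. Let $t$ be the time at which candidate number $M_0$ is produced. Lemma \ref{phase} gives $DU(t)\le9M_0K/(2\theta)\le\Gamma K/2$. By \eqref{crude}, $V+2K\le3\Gamma K$ on $[T,t]$. By \eqref{conv}, Lemma \ref{window} applies to each of the first $M_0$ candidates with $\rho=3H\Gamma K/T$.

In each interval of \eqref{win}, the ratio of the endpoints is at most $12H\Gamma$. By \eqref{mass}, the values of $Z$ for two candidates in the same interval differ by a factor of at most $(96H^2\Gamma/\theta)^{p+n}$. Each cut multiplies $Z$ by at most $e^{-1/3}$, so
\[
M_0\le(n+2)\Big[1+3(p+n)\ln\frac{96H^2\Gamma}{\theta}\Big]\le\kappa\,(\ln\Gamma_0)\,\theta^{-2}n^4\ln n,
\]
where $\kappa$ does not depend on $\Gamma_0$. For large $\Gamma_0$ this contradicts $M_0=\lfloor\Gamma_0\theta^{-2}n^4(\ln n)/320\rfloor$. The claim follows.

Thus $20(M+1)K/\theta\le\theta\Gamma W_j/8$. By \eqref{rec}, $V(2T)\le\Gamma W_j$, which closes the induction, and $V\le5\Gamma W_j$ on $I_j$.
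\end{pf}

Take $\eta_j=\max_{I_j}\|w\|$. The proposition and the identity $\epsilon_S/|S|=e_S-w_S$ give \eqref{main1}, \eqref{main2} and $\epsilon_S\ge-3|S|W_j$.

Finally, assume \eqref{cover}. Then $\epsilon_S$ does not decrease while $a_{max}$ is allocated, and $\dot\epsilon_S\ge-|S|D$ at other times. Since $\epsilon\ge0$ at time zero and at every silent instant, the last assertion of Theorem \ref{thm1} follows.

\subsection{Proof of Theorem \ref{thm2}}
We run the rule of Section \ref{sec:rule} as an \emph{inner rule}, on the box $\A'=\A_{\delta/2}$ with margin $\delta/2$. Its parameter $\theta'$ lies in $[\theta/2,\theta]$, and its largest allocation is $a'_{max}=a_{max}-(\delta/2)\one$. The remaining room in $\A$ is used to find a name for each complaint. The actual cumulative allocation will agree with that of the inner rule at all inner sampling instants.

In epoch $j$, put $T=2^j$, $k=k_j$ and
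\[
R=4n^2k,\qquad\tau=n^2\lceil8R/\delta\rceil,\qquad h^*=\tau(1+\lceil1/\theta\rceil).
\]

\emph{Scheduling.} On $[0,1]$, follow the inner rule. At an inner sampling instant $t$ there are three cases.
\begin{itemize}
\item On silence, follow the inner rule for one unit of time.
\item On a complaint with $t+h^*\ge2T$, allocate $a'_{max}$ until $2T$. The name does not matter, because $Q$ is reset at $2T$. For the analysis, take any underpaid coalition.
\item On any other complaint, spend $[t,t+\tau]$ on the tests described below, and pass the resulting name to the inner rule as the report at $t$. The next inner instant is $t+h^*$.
\end{itemize}
In the third case, let $y\in\A$ be the mean allocation on $[t,t+\tau]$. On $[t+\tau,t+h^*]$ allocate
\[
a'_{max}+\frac{\tau}{h^*-\tau}(a'_{max}-y).
\]
This lies in $\A$, because $\tau/(h^*-\tau)\le\theta$. The total paid on $[t,t+h^*]$ is $h^*a'_{max}$, as the inner rule prescribes.

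Consider only epochs late enough for the hypothesis on $w$ to hold. A silent interval ends with $d\le k_j$. An inner interval that begins with a complaint lowers $d$ by at least $\delta/2$ times its length, or brings it to zero. As $(k_j)$ is nondecreasing, from some epoch on we have
\begin{equation}\label{low}
e_S(t)\ge-k\quad\text{for all $S$, at every inner sampling instant $t$.}
\end{equation}

\emph{Tests.} To test an offset $o$ with $\|o\|\le R$, arrange that $\tilde a(s)=(s/t)(\tilde a(t)+o)$ at an integer time $s\le2T$, and read the bit. The deviation $\tilde a(s)-s\bar a(t)$ has norm at most $2R$. Since $\bar a(t)\in\A'$, it can be moved in any direction at speed $\delta/2$. So each test takes time $\lceil8R/\delta\rceil$, and $n^2$ tests fit in $[t,t+\tau]$. In any time left over, allocate $\bar a(t)$.

At a test, $e_S(s)=(s/t)(e_S(t)+\av{o}{S})$ and $\|w(s)\|<k$. A complaint therefore implies $e_S(t)+\av{o}{S}<k$ for some $S$. Silence implies $e_S(t)+\av{o}{S}>-k$ for all $S$.

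\emph{Finding a name.} Start with $J=\emptyset$. For each $i\notin J$ in turn, test
\[
o=R\,\one_{J\cup\{i\}}-(2|J|+2)k\,\one .
\]
At the first complaint, add $i$ to $J$ and start again. If all these tests are silent, return $N\setminus J$. If $J$ reaches $N$, return $N$. At most $n^2$ tests are made.

Under \eqref{low}, we claim that there is always a coalition $S$ disjoint from $J$ with
\begin{equation}\label{inv}
e_S(t)\le(2|J|+1)k .
\end{equation}
Initially, this follows from the complaint at $t$. In a test, any coalition meeting $J\cup\{i\}$ has
\[
e_S(t)+\av{o}{S}\ge-k+R/n-2nk\ge k .
\]
A complaint must therefore come from a coalition disjoint from $J\cup\{i\}$, and that coalition has $e_S(t)<(2|J|+3)k$. This proves the claim. In particular, $J$ never reaches $N$.

If the test of $i$ is silent, every coalition disjoint from $J\cup\{i\}$ violates \eqref{inv}. When all tests are silent, the coalition in \eqref{inv} must thus contain every $i\notin J$. It equals $N\setminus J$, so the returned name satisfies $e_S(t)\le2nk$.

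\emph{Conclusion.} For large $j$, the inner rule satisfies \eqref{acc} with $\eta_j=2nk_j$, and $Dh^*\le\kappa n^4\theta^{-2}k_j$. In the finitely many earlier epochs, \eqref{acc} holds with some finite $\eta_j$, whose effect in \eqref{W} decays geometrically. So the inner rule has $W_j\le\kappa n^4\theta^{-2}k_j$ for large $j$.

Proposition \ref{prop} holds path by path, and hence for adaptively chosen sampling instants. The actual and inner cumulative allocations differ by at most $Dh^*$ on $I_j$. The two bounds of the theorem follow.

\subsection{Proof of Theorem \ref{thm3}}
In every example the nominal core is a single point of $[-1,1]^n$, so Assumptions \ref{as1} and \ref{as2} hold.

i) We have $\tilde\sigma(t)=\epsilon_N(t)/n-\sum_i\epsilon_{\{i\}}(t)/n\le2E(t)$.

ii) Run the rule on the game $v_S=|S|$. If some coalition is underpaid, so is some singleton, so we may always report a singleton. Let $J$ be the set of players reported before $t=\lfloor n/2\rfloor$. The same reports and silences are valid for $v_S=|S\cap J|$, so the rule pays the same amounts up to $t$ in both games. The two values of $\epsilon_N(t)/n$ differ by $t(n-|J|)/n\ge t/2$. Since $E\ge|\epsilon_N|/n$, one of the games has $E(t)\ge t/4$.

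iii) Let $\mathcal F$ consist of $\{1\}$ and, for $0\le l<q$, the coalitions
\[
\{3l+1,3l+2\},\qquad\{3l+1,3l+3\},\qquad\{3l+2,3l+3,3l+4\}.
\]
None of them contains player $n$. For $0\le\lambda\le2^{-q}$, define a game $g^\lambda$ as follows. The coalition $\{1\}$ has value $\lambda$ and its complement has value $-\lambda$. The other members of $\mathcal F$, their complements, and $N$ have value $0$. All remaining coalitions have value $-n$.

A core point pays each member of $\mathcal F$ exactly its value. This forces
\[
a_{3l+1}=2^l\lambda\ \ (l\le q),\qquad a_{3l+2}=a_{3l+3}=-2^l\lambda\ \ (l<q),\qquad a_n=-\lambda,
\]
and this point satisfies all the other constraints.

Take $t=2^q$ and $\lambda=1/t$. Compare the constant path $g^0$ with the path that equals $g^0$ up to $t$ and $g^\lambda$ afterwards. Each has $\|w\|\le1$ relative to its own long run average. The rule produces the same $\tilde a(t)$ on both, while the two vectors $ta^*$ are at distance $2^q$.

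iv) Run the rule on $v\equiv0$, whose core is $\{0\}$, and let $y(t)=\tilde a(t)$. If $y(t)/t\not\to0$, we are done. Otherwise define a second path by
\[
\tilde v_{\{1\}}=(y_1-y_2)^+,\qquad\tilde v_{\{2\}}=y_2-t/2,\qquad\tilde v_N=y_1+y_2-t/2 .
\]
These functions vanish at zero and are $5$-Lipschitz. Under the payments $y$, the excesses on this path are $(\min\{y_1,y_2\},t/2,t/2)$. On both paths, a complaint therefore occurs exactly when $\min\{y_1,y_2\}<0$, and so the rule again pays $y$. The second path has long run average $(0,-1/2,-1/2)$, whose core is $\{(0,-1/2)\}$. But $\bar a(t)\to0$.

\section{Numerical illustrations}\label{sec:ex}
The following values are computed exactly from the results above, without simulation. Take the three-player nominal game of \cite{BRB}, $v_{nom}=(1,2,3,4,5,6,10)$, with coalitions ordered as $\{1\},\{2\},\{3\},\{1,2\},\{1,3\},\{2,3\},N$. Its core is the part of $[1,4]\times[2,5]\times[3,6]$ with coordinate sum $10$. With $\A=[0,12]^3$ and $\delta=1$, Assumption \ref{as2} holds for every reference.

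The reference $(2.5,3,4.5)$ used in \cite{BRB} lies in the core. Whenever $\bar v(t)\to v_{nom}$, the average allocation converges to it, and $\epsilon(t)/t\to(1.5,1,1.5,1.5,2,1.5,0)$.

A planner who misjudges the game and chooses $(6,4,2)$ obtains $\bar a(t)\to(4,3,3)$ and $\epsilon(t)/t\to(3,1,0,3,2,0,0)$. He thus finds the correct total without being told it.

If the nominal value of $N$ is lowered to $7.5$, the core shrinks to the point $(1.5,2.5,3.5)$, and arbitrarily small fluctuations can empty it. The same rule converges to this point, with the same constants.

\section{Conclusions}\label{sec:concl}
One arbitrary complaint per sampling instant suffices to steer the average allocation to a specified point in the core of an unknown average game. In the i.i.d.\ case, the worst-case order in time of the cumulative violation is the same as for a fully informed planner. Anonymous complaints suffice when a sublinear bound on the cumulative fluctuations is known, and can fail otherwise.

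Two questions remain open. For fixed $\theta$, the best gain uniform in time lies between the orders $n$ and $n^4\ln n$, and we have not determined it. Also, the rule uses exact means of log-concave densities, and we have not analyzed the cost of computing them.

\begin{thebibliography}{99}
\bibitem{BRB} D. Bauso, P. V. Reddy and T. Ba\c{s}ar, ``Lyapunov stochastic stability and control of robust dynamic coalitional games with transferable utilities,'' arXiv:1106.1933, 2011.
\bibitem{BT} D. Bauso and J. Timmer, ``Robust dynamic cooperative games,'' \emph{Int. J. Game Theory}, vol. 38, 2009.
\bibitem{NB} A. Nedi\'c and D. Bauso, ``Dynamic coalitional TU games: distributed bargaining among players' neighbors,'' \emph{IEEE Trans. Automat. Control}, vol. 58, 2013; arXiv:1101.4536.
\bibitem{RG} A. A. Raja and S. Grammatico, ``Online coalitional games for real-time payoff distribution with applications to energy markets,'' arXiv:2301.12280, 2023.
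\bibitem{SBT} M. Smyrnakis, D. Bauso and H. Tembine, ``Game-theoretic learning and allocations in robust dynamic coalitional games,'' \emph{SIAM J. Control Optim.}, vol. 57, 2019.
\bibitem{Tran} N. P. Tran, T. A. Ta, S. Shi, D. Mandal, Y. Du and L. Tran-Thanh, ``Learning the expected core of strictly convex stochastic cooperative games,'' arXiv:2402.07067, 2024.
\bibitem{Bl} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, 1956.
\bibitem{Le} E. Lehrer, ``Allocation processes in cooperative games,'' \emph{Int. J. Game Theory}, vol. 31, 2002.
\bibitem{BLSV} D. Bauso, E. Lehrer, E. Solan and X. Venel, ``Attainability in repeated games with vector payoffs,'' \emph{Math. Oper. Res.}, vol. 40, 2015; arXiv:1201.6054.
\bibitem{BCZ} X. Bei, N. Chen and S. Zhang, ``On the complexity of trial and error,'' \emph{Proc. STOC}, 2013; arXiv:1205.1183.
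\bibitem{Go} S. Gollapudi et al., ``Contextual recommendations and low-regret cutting-plane algorithms,'' \emph{Proc. NeurIPS}, 2021.
\bibitem{Cai} Y. Cai et al., ``Efficient online inverse optimization with $O(d)$ regret,'' arXiv:2609.13440, 2026.
\bibitem{Gu} A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. P. Woodruff, ``Optimal and efficient online inverse optimization,'' arXiv:2610.08735, 2026.
\bibitem{So} E. D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Automat. Control}, vol. 34, 1989.
\bibitem{Lev} A. Yu. Levin, ``On an algorithm for the minimization of convex functions,'' \emph{Soviet Math. Dokl.}, vol. 6, 1965.
\bibitem{New} D. J. Newman, ``Location of the maximum on unimodal surfaces,'' \emph{J. ACM}, vol. 12, 1965.
\bibitem{Gr} B. Gr\"unbaum, ``Partitions of mass-distributions and of convex bodies by hyperplanes,'' \emph{Pacific J. Math.}, vol. 10, 1960.
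\bibitem{LV} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures Algorithms}, vol. 30, 2007.
\bibitem{KV} A. T. Kalai and S. Vempala, ``Simulated annealing for convex optimization,'' \emph{Math. Oper. Res.}, vol. 31, 2006.
\bibitem{Ho} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol. 49, 1952.
\bibitem{VY} S. A. Vavasis and Y. Ye, ``A primal-dual interior point method whose running time depends only on the constraint matrix,'' \emph{Math. Program.}, vol. 74, 1996.
\end{thebibliography}
\end{document}
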